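\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\err}{\mathcal E}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\title{The ELBO Alone Can Force a Nonlinear VAE\\ to Recover the True Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pipeline that reads the units of a variational autoencoder (VAE) as factors or codes needs training to pin down the latent coordinates. Impossibility results suggest that it cannot, and existing positive results constrain the decoder. We prove that the ordinary objective can do so with no constraint on the networks. The data lie on a $d$-dimensional manifold generated by factors that act along orthogonal directions. The VAE has a standard normal prior, a diagonal Gaussian encoder with $k\ge d$ units, and a Gaussian decoder of variance $\sigma^2$; its maps are only assumed measurable. For generic such data with $d\ge6$, every VAE whose ELBO is within $O(\sigma^2)$ of optimal recovers the factors up to order and sign as $\sigma\to0$, and switches off its other units. The same holds in every dimension, at tolerance $o(\sigma^2)$, for an isometrically embedded Gaussian with distinct variances. A learned prior extends the first result to dependent factors. At tolerance $O(\sigma\log^{3/2}(1/\sigma))$, recovery fails. The main step is a regularity theorem: the value of the ELBO alone forces measurable encoders to converge to orthogonal coordinates with a Sobolev frame, and the curvature of the data then fixes that frame.
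\end{abstract}

\section{Introduction}

The units of a variational autoencoder (VAE) \citep{kingma} are routinely clustered, quantized and edited one at a time. These uses presume that training selects one coordinate system on the data, so that a second run would find the same one. This paper asks whether maximizing the evidence lower bound (ELBO) does that.

There is a strong reason for doubt. \citet{hayashi} constructs two models with identical training reports whose written and read codes always agree in one and never in the other. In its orbit form, that result says that a prior-preserving rearrangement of the latent space leaves the ELBO unchanged. The same symmetry underlies the impossibility theorems for nonlinear independent component analysis and for disentanglement \citep{hyvarinen,locatello}.

The symmetry has a loophole: a rearranged encoder is usually no longer a diagonal Gaussian. \citet{hayashi} computes the price of this constraint for one Gaussian posterior in one basis. The price favors decoders with orthogonal Jacobian columns, and this has been proposed as the reason that VAEs disentangle \citep{rolinek,kumar,reizinger}. Those arguments expand around a fixed linear or smooth decoder. Training instead fixes the noise level and then chooses the decoder, which is free to become rougher as the noise shrinks. They therefore leave open what the optimum learns.

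We determine what it learns for two classes of nonlinear data, with every measurable encoder and decoder allowed to compete. The decision is made at second order in the noise level $\sigma$. An entangled VAE can come within $O(\sigma\log^{3/2}(1/\sigma))$ nats of the optimum, so the limit of the objective does not identify the factors. A VAE within $O(\sigma^2)$ nats cannot afford to cut the data manifold. It converges to orthogonal coordinates, and a generic curved manifold that has such coordinates has only one set of axes.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that nearly optimal VAEs recover the true factors up to order and sign (Theorem~\ref{thm:recovery}). Any two such runs can read each other's latents (Corollary~\ref{cor:codebook}).
\item We prove that the ELBO supplies the regularity that earlier analyses assume, in every dimension (Theorem~\ref{thm:regularity}).
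\item We prove that for $d\ge6$ the curvature of a generic orthogonal model determines its axes (Theorem~\ref{thm:generic}).
\item We show that a vanishing loss excess is not enough (Proposition~\ref{prop:cut}), and that the factors need not be independent when the prior is learned (Theorem~\ref{thm:dependent}).
\end{itemize}

\section{Setup: one manifold, unrestricted networks}

Write $\gamma_n$ for the standard normal density on $\R^n$. The data are $X=f(S)$ with factors $S\sim\gamma_d$ and $f:\R^d\to\R^D$. The induced metric is $G=Df^\top Df$, and $J=\sqrt{\det G}$. An orthonormal basis is \emph{adapted} to a curvature tensor if the tensor vanishes on every four distinct vectors of the basis. It is classical that the frame of orthogonal coordinates is adapted.

\begin{definition}[Data models]
The map $f$ is \emph{regular} if it is smooth, each derivative of positive order is bounded, and $|f(s)-f(s')|\ge c|s-s'|$ for some $c>0$. It is \emph{orthogonal} if $G=\diag(H_1^2,\dots,H_d^2)$ for functions $H_j>0$. An orthogonal $f$, or its metric, is \emph{rigid} if at almost every $s$ the only bases adapted to the Riemann tensor of $G$ are the signed permutations of $(\partial_j/H_j)_j$.
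\end{definition}

Orthogonality is the assumption of independent mechanism analysis \citep{gresele}. Rigidity is generic for $d\ge6$ (Section~\ref{sec:curvature}).

Fix $k\ge d$. A \emph{VAE} is a triple $V=(m,\tau,g)$ of Borel maps. Since $f$ is injective, we write the encoder as a function of $s$:
\[
q(\cdot\mid s)=\mathcal N\bigl(m(s),\diag\,\tau(s)^2\bigr)\ \text{on }\R^k,\qquad \tau_i>0 .
\]
The decoder is $\mathcal N(g(z),\sigma^2I_D)$ and the prior is $\gamma_k$. With $Z\sim q(\cdot\mid S)$, the negative ELBO is, up to a term depending only on $\sigma$ and $D$,
\[
L_\sigma(V)=\frac{\E|X-g(Z)|^2}{2\sigma^2}+\E\,\KL\bigl(q(\cdot\mid S)\,\Vert\,\gamma_k\bigr).
\]
The two terms are the \emph{distortion} and the \emph{rate}. Up to scale, this is also the squared-error $\beta$-VAE loss with $\beta=2\sigma^2$.

\emph{Notation.} $L_\sigma^*=\inf_VL_\sigma(V)$. The \emph{deficit} of $V$ is
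\[
\Delta=L_\sigma(V)-\bigl[\tfrac d2+\E\log J(S)-d\log\sigma\bigr],
\]
where the bracket plays the role of Shannon's lower bound. A \emph{signed selection} is a map $\Pi:\R^k\to\R^d$ with $(\Pi z)_j=\pm z_{\pi(j)}$ for an injective $\pi$. The letter $W$ denotes a standard normal vector. The Sobolev space $H^1_\loc$ consists of the functions on $\R^d$ that, together with their weak gradients, are locally square integrable.

\paragraph{Scope.}
The results concern nearly global optima of the population loss as $\sigma\to0$, with $f$ and $k$ fixed. They give no convergence rate and do not address training dynamics or finite samples. Regularity excludes data with bounded support.

\section{Recovery}

\begin{theorem}[Recovery]\label{thm:recovery}
Let $f$ be regular and orthogonal, let $\sigma_n\to0$, and let $V_n=(m_n,\tau_n,g_n)$ be VAEs. Assume one of the following.

\textbf{(a) Curved data.} $f$ is rigid, and $L_{\sigma_n}(V_n)\le L^*_{\sigma_n}+O(\sigma_n^2)$.

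\textbf{(b) Flat data.} $H_1,\dots,H_d$ are distinct constants, and $L_{\sigma_n}(V_n)\le L^*_{\sigma_n}+o(\sigma_n^2)$.

\noindent Then there are signed selections $\Pi_n$ such that, in probability,
\[
\Pi_nm_n(S)-S\to0,\qquad
\frac{\tau_{n,\pi_n(j)}(S)}{\sigma_n}\to\frac1{H_j(S)},\qquad
g_n(W)-f(\Pi_nW)\to0,
\]
and each of the $k-d$ unselected units has mean tending to $0$ and variance tending to $1$.
\end{theorem}

Thus the encoder finds the factors and their number, and the decoder finds the generator. Part (b) is a nonlinear form of the statement that VAEs find principal axes: the optimum flattens the manifold and then performs principal component analysis on it. Appendix~\ref{app:recovery} proves the theorem and the next two statements.

\begin{corollary}[One codebook]\label{cor:codebook}
Let $V_n$ and $V_n'$ both satisfy the hypotheses of Theorem~\ref{thm:recovery}, and draw $Z$ from the encoder of $V_n$.

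(i) There are signed permutation matrices $P_n$ with $g_n'(P_nZ)-X\to0$ in probability.

(ii) Let $c_{\mathrm{enc}}$ on $\R^k$ and $c$ on $\R^D$ be Borel maps to a finite set of codes, with $c$ continuous at almost every data point. Put $c_{\mathrm{dec}}=c\circ g_n$. The probability that $c_{\mathrm{enc}}=c_{\mathrm{dec}}$, whether on encoded data or under the prior, is
$\Pr\{c_{\mathrm{enc}}(W)=c(f(\Pi_nW))\}+o(1)$.
\end{corollary}

The two agreements of \citet{hayashi} are therefore determined by the data and the declared rules, up to the finite choice of $\Pi_n$.

\paragraph{Companions.}
The diagonal encoder is essential: with full covariances, every rotation of a VAE has the same loss. A small tolerance is essential too.

\begin{proposition}[The price of one cut]\label{prop:cut}
For every regular orthogonal $f$ with $d\ge2$, there are VAEs with $L_\sigma\le L^*_\sigma+O(\sigma\log^{3/2}(1/\sigma))$ whose first unit converges to $\mathrm{sign}(S_2)S_1$. This limit is independent of each single factor.
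\end{proposition}

Independence of the factors is not essential (proof in Appendix~\ref{app:dependent}).

\begin{theorem}[Dependent factors]\label{thm:dependent}
Let $f$ be regular, orthogonal and rigid. Let $S$ have a smooth positive density $p_0$ with finite second moment and $\nabla^2\log p_0$ bounded. Take $k=d$, and let the prior be an arbitrary density, optimized with the rest of the VAE. Suppose that $\sigma_n\to0$ and that $V_n$ is within $O(\sigma_n^2)$ of optimal. After a shift and rescaling of each unit of $V_n$, every subsequence has a further subsequence along which $m_{n,\pi(j)}(S)\to h_j(S_j)$ in probability. Here $\pi$ is a permutation and each $h_j$ is continuous and strictly monotone.
\end{theorem}

\section{Regularity from the ELBO}

The next theorem is the main step. It uses no curvature and holds in every dimension.

\begin{theorem}[Regularity]\label{thm:regularity}
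Let $f$ be regular.

\textbf{(a) Floor.} For small $\sigma$, every VAE has $\Delta\ge-C\sigma^2$. If $f$ is orthogonal, some VAE has $\Delta\le C\sigma^2$.

\textbf{(b) Limits.} Let $\sigma_n\to0$ and let $V_n$ have deficit $O(\sigma_n^2)$. Along a subsequence there is a set $I$ of exactly $d$ units such that, in probability,
\[
(m_{n,i},\tau_{n,i})(S)\to(0,1)\quad(i\notin I),\qquad
(m_{n,i},\tau_{n,i}/\sigma_n)(S)\to(h_i,e^{a_i})(S)\quad(i\in I).
\]
The vector $h(S)$ is standard normal and $a_i\in H^1_\loc$. There are one-forms $\theta_i=\sum_j\theta_{ij}\,ds_j$ with $\theta_{ij}\in H^1_\loc$ such that
\[
\sum_{i\in I}\theta_i\otimes\theta_i=G,\qquad
dh_i=e^{a_i}\theta_i,\qquad
d\theta_i=-da_i\wedge\theta_i .
\]
The middle equation means that on almost every line parallel to axis $j$, the function $h_i$ has a locally absolutely continuous representative with derivative $e^{a_i}\theta_{ij}$.
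\end{theorem}

\noindent\emph{Proof.} Appendix~\ref{app:regularity}. The deficit bounds the squared Hellinger distance between the encoder's joint law and the decoder's. Near one data point, the logarithm of the first is quadratic in $z$ with no cross terms, and that of the second is quadratic in $x$. Matching them gives polynomial identities, which force the encoder to be nearly affine and orthogonal at scale $\sigma$. The error is linear in the Hellinger distance, hence $O(\sigma)$ in mean square. A frame that turns by $O(\sigma)$ in each step of length $\sigma$ has a Sobolev limit.

\section{Curvature selects the axes}\label{sec:curvature}

Curvature involves two derivatives of a frame, and Theorem~\ref{thm:regularity} gives only one. One is enough.

\begin{lemma}[Sobolev frames are adapted]\label{lem:adapted}
Let $G$ be a smooth metric on $\R^d$. Let $(\theta_i)$ be an orthonormal coframe with coefficients in $H^1_\loc$, and suppose $d\theta_i=-\alpha_i\wedge\theta_i$ with $\alpha_i\in L^2_\loc$. Then the dual frame is adapted almost everywhere.
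\end{lemma}

Let $\cW$ be the space of algebraic curvature tensors on $\R^d$ to which the standard basis is adapted. The curvature of a diagonal metric, written in its coordinate frame, is a map $R:\R^d\to\cW$. Let $\mathcal T$ be the finite-dimensional open cone of strictly positive $2\pi$-periodic trigonometric polynomials on $\R^d$ of degree at most two in each variable.

\begin{theorem}[Rigidity is generic]\label{thm:generic}
Let $d\ge6$.

\textbf{(a) A polynomial test.} There is a nonzero polynomial $\mathcal P$ on $\cW$ such that, if $\mathcal P(R)\ne0$, the only bases adapted to $R$ are the signed permutations of the standard one. In particular, a real-analytic diagonal metric is rigid if $\mathcal P(R(s))\neq0$ at one point $s$.

\textbf{(b) Almost every perturbation.} Let $f$ be regular and orthogonal. For Lebesgue-almost every $K\in\mathcal T^d$, the metric $G+\diag(K_1,\dots,K_d)$ is rigid, and it is induced by a regular map $(f,\varphi)$ with $\varphi$ periodic. Rigid models approximate $(f,0)$ uniformly with all derivatives.
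\end{theorem}

Appendix~\ref{app:curvature} proves both statements. An adapted basis solves $2\binom d4$ equations in $\binom d2$ unknowns, and $d=6$ is the first dimension with more equations than unknowns.

\section{Related work}

\citet{lucas} prove that the optimum of a linear VAE finds the principal axes. \citet{rolinek}, \citet{kumar} and \citet{nakagawa} derive orthogonality from local expansions of the loss. The closest work is \citet{reizinger}. They show that, for a fixed regular decoder, the ELBO tends to the log-likelihood minus the orthogonality penalty of \citet{gresele}, and they observe recovery in experiments. Theorem~\ref{thm:regularity} optimizes first and takes the limit afterwards. \citet{allen} identifies factors under further conditions on the decoder's derivatives, which diagonal posteriors are shown to encourage in expectation. \citet{dai} and \citet{zheng} study global optima at small noise; the latter recover the number of active units for Lipschitz networks. We know of no earlier proof that the ELBO recovers nonlinear factors among unrestricted networks.

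Identifiability within a prescribed function class is known for local isometries \citep{horan} and conformal maps \citep{buchholz}. The latter paper also proves a local result for orthogonal maps and conjectures a generic global one. \citet{simon} treat analytic orthogonal maps, including dependent factors, under an additional hypothesis on every pair of competing models. In all of these results the learned map is assumed to lie in the class. Here only the data are constrained.

Three ideas in the proofs come from elsewhere. The exact version of our local argument is the theory of joint laws with exponential-family conditionals \citep{arnold}, applied to VAEs by \citet{shekhovtsov}. Passing from rigidity at a small scale to a Sobolev frame follows the strategy of \citet{fjm} in plate theory. The curvature obstruction to smooth orthogonal coordinates is classical \citep{deturck,gauduchon}; we use it for uniqueness.

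\section{Conclusion}

On the data considered here, an ordinary VAE with a nearly optimal ELBO has no freedom left beyond ordering its units and flipping their signs. Two questions remain open. The critical tolerance for rigid data lies between $\sigma^2$ and $\sigma\log^{3/2}(1/\sigma)$, and we do not locate it. For curved data with $d\le5$, and for flat non-Gaussian data, Theorem~\ref{thm:regularity} reduces recovery to a uniqueness problem for orthogonal coordinates, which we do not solve.

\appendix

\section{Proof of Theorem~\ref{thm:regularity}}\label{app:regularity}

Throughout, $\sigma$ is small and the VAE has finite loss. Constants $c,C$ and those in $O(\cdot)$ may depend on $f$, on $k$, on a fixed ball of factor values, and on the assumed bound for $\Delta/\sigma^2$. They do not otherwise depend on $\sigma$ or on the VAE.

\subsection{The deficit as a Hellinger budget}

For $b,w\in\R^d$, Taylor's formula gives
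\[
F_b(w):=\frac{f(b+\sigma G(b)^{-1/2}w)-f(b)}\sigma=E_bw+\rho_b(w),\qquad
\rho_b(w)=\tfrac\sigma2B_b(w)+O(\sigma^2|w|^3).
\]
Here $E_b$ has orthonormal columns, $B_b$ is a homogeneous quadratic map, and $|\rho_b(w)|\le C\sigma|w|^2$. Hence
\begin{equation}\label{eq:norm}
|F_b(w)|^2=|w|^2+\sigma E_bw\cdot B_b(w)+O(\sigma^2|w|^4),
\end{equation}
and the middle term is odd in $w$. For $x\in\R^D$, let $b(x)$ be a Borel choice of a minimizer of $|f(b)-x|$. The vector $\nu(x)=(x-f(b(x)))/\sigma$ is orthogonal to the range of $E_{b(x)}$. Define
\[
\kappa(x)=(2\pi\sigma^2)^{-d/2}\int e^{-|f(s)-x|^2/2\sigma^2}J(s)\,ds .
\]

\begin{lemma}[Mass]\label{lem:mass}
$\kappa(x)\le(1+C\sigma^2)\,e^{-|\nu(x)|^2/4}$.
\end{lemma}

\begin{proof}
Put $b=b(x)$ and $s=b+\sigma G(b)^{-1/2}w$. Then
\begin{equation}\label{eq:kappa}
\kappa(x)=(2\pi)^{-d/2}\int e^{-|F_b(w)-\nu|^2/2}\,\frac{J(s)}{J(b)}\,dw .
\end{equation}
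Minimality gives $|F_b-\nu|\ge|\nu|$, and so $|F_b-\nu|\ge|F_b|/2\ge c|w|$. Thus $\frac12|F_b-\nu|^2\ge\frac14|\nu|^2+c|w|^2$, and the region $|w|>\sigma^{-1/4}$ contributes at most $C\sigma^3e^{-|\nu|^2/4}$.

On the remaining ball, use $\nu\cdot F_b=\nu\cdot\rho_b\le\frac14|\nu|^2+|\rho_b|^2$, then \eqref{eq:norm}, and expand $J$. The normalized integrand is at most
\[
e^{-|\nu|^2/4}\gamma_d(w)\bigl[1+\sigma\cdot(\text{odd polynomial in }w)+C\sigma^2(1+|w|)^6\bigr].
\]
The odd term integrates to zero.
\end{proof}

Define the unnormalized density
\[
r(z\mid s)=\frac{J(s)}{\gamma_d(s)}\,(2\pi\sigma^2)^{-d/2}\,e^{-|f(s)-g(z)|^2/2\sigma^2}\,\gamma_k(z).
\]
Substitution shows that $\Delta=\E\log\bigl(q(Z\mid S)/r(Z\mid S)\bigr)$ and $\E\,r(z\mid S)=\kappa(g(z))\gamma_k(z)$. Put
\[
N(z)=|\nu(g(z))|,\qquad \Hel(s)=\bigl\|\sqrt{q(\cdot\mid s)}-\sqrt{r(\cdot\mid s)}\bigr\|_{L^2}.
\]
The inequality $(\sqrt u-\sqrt v)^2\le u\log(u/v)-u+v$ and Lemma~\ref{lem:mass} give
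\begin{equation}\label{eq:hel}
\E\,\Hel(S)^2\le\Delta-1+\E\,\kappa(g(W))\le\Delta+C\sigma^2 .
\end{equation}
Lemma~\ref{lem:mass} also gives $\E\int r(z\mid S)e^{N(z)^2/4}dz\le1+C\sigma^2$. Jensen's inequality applied to $\log(re^{N^2/4}/q)$ then gives
\begin{equation}\label{eq:normal}
\tfrac14\E N(Z)^2\le\Delta+C\sigma^2 .
\end{equation}

\emph{Proof of part (a).} The lower bound follows from \eqref{eq:hel}. For the upper bound, take $g(z)=f(z_1,\dots,z_d)$. Encode the first $d$ units by $\mathcal N(s,\sigma^2G(s)^{-1})$, which is diagonal, and the others by the prior. The rate is $\E\log J-d\log\sigma+O(\sigma^2)$. By \eqref{eq:norm}, the distortion is $\frac12\E|F_S(W)|^2=\frac d2+O(\sigma^2)$. \qed

\medskip
We record two facts that hold when $\Delta=O(\sigma^2)$ and $\sigma\to0$:
\begin{equation}\label{eq:tv}
\E|X-g(Z)|^2\to0,\qquad \mathrm{law}(Z)\to\gamma_k\ \text{in total variation}.
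\end{equation}
The first holds because $\E|X-g(Z)|^2\le2\sigma^2L_\sigma$. For the second, \eqref{eq:hel} and Cauchy--Schwarz give $\E\|q(\cdot\mid S)-r(\cdot\mid S)\|_{L^1}\to0$. The density $\bar q$ of $Z$ is therefore $L^1$-close to $(\kappa\circ g)\gamma_k\le(1+C\sigma^2)\gamma_k$, so $\int(\bar q-\gamma_k)_+\to0$.

\subsection{Rigidity at the noise scale}\label{app:local}

Let $\varepsilon=\sigma$. If $G$ is constant, the choice $\varepsilon=\sigma^2$ is also allowed. Define
\[
\err(s)=\Hel(s)+\min\Bigl\{1,\int N^2q(z\mid s)\,dz\Bigr\},\qquad
\delta(s)=\varepsilon+\err(s)+\operatorname*{avg}_{|y|\le1}\err(s+\sigma y).
\]

\begin{lemma}[Local rigidity]\label{lem:local}
For each ball in $\R^d$ there are $\delta_0,C>0$ with the following property. If $s$ lies in the ball and $\delta=\delta(s)\le\delta_0$, then there are a set $I_s$ of $d$ units and vectors $\vartheta_1,\dots,\vartheta_k\in\R^d$ such that:

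(i) $\tau_i(s)^2\le C\delta$ for $i\in I_s$, and $|\tau_i(s)-1|+|m_i(s)|+|\vartheta_i|\le C\delta$ for $i\notin I_s$;

(ii) $\bigl\|\sum_i\vartheta_i\vartheta_i^\top-G(s)\bigr\|\le C\delta$;

(iii) if $s'=s+\sigma y$ with $|y|\le2$ and $\err(s')\le\delta_0$, then for every $i$,
\[
\Bigl|\log\frac{\tau_i(s')}{\tau_i(s)}\Bigr|+\Bigl|\frac{m_i(s')-m_i(s)}{\tau_i(s)}-\vartheta_i\cdot y\Bigr|\le C\bigl(\delta+\err(s')\bigr).
\]
\end{lemma}

\begin{proof}
We use a standard Remez-type fact, the \emph{coefficient bound}. If a polynomial of degree at most four is bounded by $\eta$ on a subset of measure at least $c$ of a fixed ball, then its coefficients are $O(\eta)$. Otherwise a sequence of normalized counterexamples would converge to a nonzero polynomial vanishing on a set of positive measure.

Let $G,E,\rho,m,\tau$ be evaluated at $s$. For $t=G^{1/2}y$ with $|y|\le2$, put $s_t=s+\sigma y$ and $\delta_t=\delta+\err(s_t)$. Change variables by $z_i=m_i+\tau_iw_i$, and let $q_t,r_t$ be the densities in $w$ of $q(\cdot\mid s_t)$ and $r(\cdot\mid s_t)$. Hellinger distances are unchanged. We have $q_0=\gamma_k$, and $q_t$ has means and standard deviations
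\[
\mu_i=\frac{m_i(s_t)-m_i}{\tau_i},\qquad\lambda_i=\frac{\tau_i(s_t)}{\tau_i}.
\]
Put $Y(w)=(g(z)-f(s))/\sigma$, $P=E^\top Y$ and $Y^\perp=Y-EP$. The definition of $r$ gives
\begin{equation}\label{eq:tilt}
\log r_t-\log r_0=F_s(t)\cdot Y-\tfrac12|F_s(t)|^2+\sigma\zeta\cdot t+O(\sigma^2),
\end{equation}
where $\zeta=G^{-1/2}\nabla\log(J/\gamma_d)(s)$ is bounded. Let $T$ be the set of $t$ in the ellipsoid $G^{1/2}\{|y|\le1\}$ with $\err(s_t)\le10\delta$. By Markov's inequality, $T$ fills at least $9/10$ of the ellipsoid. Note that $\sigma^2\le\delta\le\delta_0$.

\emph{Step 1: the decoder is bounded on a large set.}
The $r_0$-mass of $\{|Y|>\sigma^{-1/2}\}$ is at most $C\sigma^{-d}e^{-1/(2\sigma)}$. Also $\int(\sqrt{\gamma_k}-\sqrt{r_0})^2\le\delta^2$ and $\int N^2\gamma_k\,dw\le\delta$. By Markov's inequality, there is a set $\Omega_1$ filling $7/10$ of the unit ball of $\R^k$ on which
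\[
\log r_0=\log\gamma_k+O(\delta),\qquad N^2\le C\delta,\qquad|Y|\le\sigma^{-1/2}.
\]
On $\Omega_1$ the product $\rho(t)\cdot Y$ is bounded, so \eqref{eq:tilt} gives $r_t\ge ce^{t\cdot P}$. For any vector $P$, at least a quarter of the ellipsoid satisfies $t\cdot P\ge c|P|$. Hence $\int_Te^{t\cdot P}dt\ge c|P|$. Since $\int r_t\le(1+10\delta)^2$ for $t\in T$, we get $\int_{\Omega_1}|P|\le C$. Thus $|P|\le C$ on a set $\Omega\subset\Omega_1$ filling half of the unit ball.

The nearest parameter $b=b(g(z))$ satisfies $|b-s|\le C\sigma|Y|$. The normal part of $f(b)-f(s)$ is $O(|b-s|^2)$, so $|Y^\perp|\le N+C\sigma|Y|^2$. On $\Omega$ this first gives $|Y|\le C$. Applied again, it gives $|Y^\perp|\le C\sqrt\delta$.

On $\Omega$, both $\rho(t)\cdot Y$ and $|F_s(t)|^2-|t|^2$ are now $O(\delta)$. For $\varepsilon=\sigma$ this follows from $|\rho|\le C\sigma$. If $G$ is constant, the second derivatives of $f$ are normal, so $E^\top\rho=O(\sigma^2)$, and both quantities are $O(\sigma^2+\sigma\sqrt\delta)=O(\delta)$. Therefore, on $\Omega$,
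\begin{gather}
\log r_t=\log\gamma_k+t\cdot(P+\sigma\zeta)-\tfrac12|t|^2+O(\delta),\label{eq:A}\\
|P|^2+\textstyle\sum_i(m_i+\tau_iw_i)^2-|w|^2=\text{const}+O(\delta).\label{eq:B}
\end{gather}
Equation \eqref{eq:B} is $\log r_0=\log\gamma_k+O(\delta)$ written out, using $|Y|^2=|P|^2+O(\delta)$.

\emph{Step 2: the decoder is nearly a polynomial.}
By \eqref{eq:A}, $c\le r_t\le C$ on $\Omega$. Call $t$ \emph{good} if $\err(s_t)$ is below a sufficiently small constant, and take $10\delta_0$ below that constant. For good $t$, Markov's inequality gives $\log q_t=\log r_t+O(\err(s_t))$ outside a fraction $1/(2d+2)$ of $\Omega$.

The set $T$ does not lie in a thin neighborhood of a hyperplane. We can thus choose $t_1,\dots,t_d\in T$ successively so that $|\det(t_1,\dots,t_d)|\ge c$. Each $\log q_{t_j}-\log\gamma_k$ is a quadratic polynomial with no cross terms. Solving \eqref{eq:A} at these $d$ points gives
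\[
P+\sigma\zeta=\hat P+O(\delta)\ \text{ on }\Omega',\qquad
\hat P(w)=u_0+\sum_{i=1}^k(u_iw_i+v_iw_i^2),\quad u_0,u_i,v_i\in\R^d,
\]
where $\Omega'$ is $\Omega$ minus $d$ exceptional sets. The coefficient bound shows that $u_0,u_i,v_i$ are $O(1)$.

For any good $t$, the identity $\log q_t-\log\gamma_k=t\cdot\hat P-\frac12|t|^2+O(\delta_t)$ now holds on at least half of $\Omega$. Comparing the coefficients of $w_i^2$ and $w_i$ gives
\begin{equation}\label{eq:params}
\lambda_i^{-2}=1-2t\cdot v_i+O(\delta_t),\qquad\mu_i\lambda_i^{-2}=t\cdot u_i+O(\delta_t).
\end{equation}
The constant term on the left is $-\sum_i(\mu_i^2/2\lambda_i^2+\log\lambda_i)$. So if all $|t\cdot v_i|\le\frac14$ and $\delta_t$ is small, comparing constant terms gives
\begin{equation}\label{eq:cumulant}
\cK(t):=t\cdot u_0-\frac{|t|^2}2+\sum_{i=1}^k\Bigl[\frac{(t\cdot u_i)^2}{2(1-2t\cdot v_i)}-\frac12\log(1-2t\cdot v_i)\Bigr]=O(\delta_t).
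\end{equation}

\emph{Step 3: the polynomial is affine and orthogonal.}
Insert $P=\hat P-\sigma\zeta+O(\delta)$ in \eqref{eq:B}, and put $\bar u=u_0-\sigma\zeta$. Apply the coefficient bound to the monomials $w_i^4$, $w_iw_j^2$, $w_iw_j$, $w_i^2$ and $w_i$. For $1\le i,j\le k$, each of the following is $O(\delta)$:
\begin{equation}\label{eq:coeffs}
|v_i|^2,\quad u_i\cdot v_j,\quad u_i\cdot u_j\ (i\ne j),\quad
|u_i|^2+2\bar u\cdot v_i+\tau_i^2-1,\quad\bar u\cdot u_i+m_i\tau_i .
\end{equation}
Since $|v_i|^2=O(\delta)$, the function $\cK$ is within $O(\delta)$ of a cubic polynomial whose quadratic part is $\frac12\sum_{i\ge1}(t\cdot u_i)^2-\frac12|t|^2$. By \eqref{eq:cumulant}, that polynomial is $O(\delta)$ on $T$. Hence
\begin{equation}\label{eq:tight}
\sum_{i=1}^ku_iu_i^\top=I_d+O(\delta).
\end{equation}
Applying \eqref{eq:tight} to $v_j$ and using \eqref{eq:coeffs} gives $v_j=O(\delta)$. Applying it to $u_j$ gives $(1-|u_j|^2)u_j=O(\delta)$, so each $|u_j|$ is $O(\delta)$ or $1+O(\delta)$. Let $I_s$ be the set of units of the second kind. The trace of \eqref{eq:tight} gives $|I_s|=d$.

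Put $\vartheta_i=G^{1/2}u_i$. Then (i) follows from the last two entries of \eqref{eq:coeffs}, (ii) from \eqref{eq:tight}, and (iii) from \eqref{eq:params}.
\end{proof}

\subsection{Passing to the limit}\label{app:limit}

We now prove part (b). Take $\varepsilon=\sigma$ and drop the index $n$. By \eqref{eq:hel} and \eqref{eq:normal}, $\|\delta\|_{L^2}\le C\sigma$ on each ball. For a function $U$, write $U^{+j}=U(\cdot+\sigma e_j)$ and $D_jU=(U^{+j}-U)/\sigma$.

\emph{Step 1: compactness.}
Consider the uniformly bounded functions
\[
\chi_i=\mathbf 1\{\tau_i\le\tfrac12\},\qquad
\Psi_i=\frac\sigma{\sigma+\tau_i},\qquad
\Phi_i=\Psi_i\arctan m_i,\qquad
\Theta_{ij}=\mathrm{clip}\,\frac{m_i^{+j}-m_i}{\tau_i},
\]
where clip truncates at $\pm(1+\sup\|G\|^{1/2})$. For $|y|\le1$, let $\delta^y(s)$ be the sum of $\delta$ over the points $s$, $s+\sigma y$, and their shifts by each $\sigma e_j$. Each function $U$ in the list satisfies, on each ball,
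\begin{equation}\label{eq:increment}
|U(s+\sigma y)-U(s)|\le C\delta^y(s).
\end{equation}
Unless $\delta^y(s)$ is small, this follows from boundedness. When it is small, we use Lemma~\ref{lem:local} at $s$:
\begin{itemize}
\item $\chi_i$ does not change, by (i) and (iii).
\item $\Psi_i$ is a Lipschitz function of $\log\tau_i$.
\item For $\Phi_i$, use in addition $\Psi_i(s)|m_i(s+\sigma y)-m_i(s)|\le C\Psi_i\tau_i\le C\sigma\le C\delta$.
\item Part (iii) at $e_j$, $y$ and $y+e_j$ shows that the clipping is inactive, and that $\Theta_{ij}(s)$ and $\Theta_{ij}(s+\sigma y)$ both equal $\vartheta_i\cdot e_j+O(\delta^y)$.
\end{itemize}
Chaining \eqref{eq:increment} gives $\|U(\cdot+v)-U\|_{L^2}\le C(|v|+\sigma)$ on each ball, for $|v|\le1$. So $U$ is within $C(\eta+\sigma)$ of its mollification at scale $\eta$, and for fixed $\eta$ the mollifications are uniformly Lipschitz. By a diagonal argument, a subsequence converges in $L^2_\loc$ and almost everywhere. The limit $\bar U$ satisfies $\|\bar U(\cdot+v)-\bar U\|_{L^2}\le C|v|$, so $\bar U\in H^1_\loc$. Moreover $U^{+j}\to\bar U$ in $L^2_\loc$, and $D_jU\to\partial_j\bar U$ in distributions. Put $\theta_{ij}=\bar\Theta_{ij}$.

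Let $\cG=\{\sum_j\delta^{e_j}\le\sigma^{1/4}\}$. In each ball its complement has measure $O(\sigma^{3/2})$. Since $|D_jU|\le C/\sigma$, the complement contributes nothing to the limit of $D_jU$.

\emph{Step 2: the active units.}
An $H^1_\loc$ function with finitely many values is constant. So each $\bar\chi_i$ is constant; let $I=\{i:\bar\chi_i=1\}$. Lemma~\ref{lem:local}(i), applied on $\cG$, gives $|I|=d$. It also gives $\tau_i\to0$ for $i\in I$, and $(m_i,\tau_i,\Theta_{ij})\to(0,1,0)$ for $i\notin I$, in probability. Lemma~\ref{lem:local}(ii) gives $\sum_{i\in I}\theta_i\otimes\theta_i=G$. By \eqref{eq:tv},
\begin{equation}\label{eq:law}
(m_i(S))_{i\in I}\ \text{converges in law to }\gamma_d .
\end{equation}

\emph{Step 3: the limit equations.}
Fix $i\in I$ and drop it from the notation. By Lemma~\ref{lem:local}(iii), the functions $\beta_j=\mathbf 1_\cG(\tau^{+j}/\tau-1)/\sigma$ are bounded in $L^2_\loc$. Pass to weak limits $\alpha_j$, and put $\alpha=\sum_j\alpha_jds_j$. On the part of $\cG$ in a fixed ball, for small $\sigma$,
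\begin{align}
D_j\Theta_l-D_l\Theta_j&=\beta_l\Theta_j^{+l}-\beta_j\Theta_l^{+j},\label{eq:curl}\\
D_j\Psi&=-\Psi^{+j}(1-\Psi)\beta_j,\label{eq:psi}\\
D_j\Phi&=(\arctan m^{+j})D_j\Psi+\frac{(1-\Psi)\Theta_j}{1+m^2}+O(\min\{\tau,1\}).\label{eq:phi}
\end{align}
Equation \eqref{eq:curl} computes $m(s+\sigma e_j+\sigma e_l)-m(s)$ along the two sides of a square. Equation \eqref{eq:psi} is direct. Equation \eqref{eq:phi} uses $m^{+j}=m+\tau\Theta_j$ and $\Psi\tau/\sigma=1-\Psi$; its error term tends to zero in $L^1_\loc$.

On the right of \eqref{eq:curl} and \eqref{eq:psi}, each product has one weakly convergent factor, and the other factors are bounded and converge strongly. Hence
\[
d\theta=-\alpha\wedge\theta,\qquad d\bar\Psi=-\bar\Psi(1-\bar\Psi)\alpha .
\]

\emph{Step 4: the scale does not degenerate.}
For $\eta>0$, the function $a^\eta=\log\frac{1-\bar\Psi+\eta}{\bar\Psi+\eta}$ satisfies $|\nabla a^\eta|\le|\alpha|$. By Poincar\'e's inequality, $\iint|a^\eta(s)-a^\eta(s')|^2\,ds\,ds'$ is bounded on each ball, uniformly in $\eta$. As $\eta\to0$, Fatou's lemma leaves three cases: $\bar\Psi=1$ a.e., $\bar\Psi=0$ a.e., or $0<\bar\Psi<1$ a.e. In the first two cases, \eqref{eq:psi} and Cauchy--Schwarz give $D_j\Psi\to0$ in $L^1_\loc$.

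If $\bar\Psi=1$, then \eqref{eq:phi} gives $d\bar\Phi=0$. So $\arctan m$ tends to a constant, contradicting \eqref{eq:law}.

If $\bar\Psi=0$, then $\bar\Phi=0$. By \eqref{eq:phi}, the bounded functions $\Theta_j/(1+m^2)$ tend weakly to zero. Test against $\theta_j$ on a ball and sum over $j$. Since $\sum_j\theta_j^2\ge c$, we get $1/(1+m^2)\to0$ in $L^1_\loc$, again contradicting \eqref{eq:law}.

So the third case holds. Then $a=\log((1-\bar\Psi)/\bar\Psi)=\lim a^\eta$ lies in $H^1_\loc$, with $da=\alpha$. Also $\tau/\sigma\to e^a$ and $\arctan m\to A:=\bar\Phi/\bar\Psi$ almost everywhere.

\emph{Step 5: the limit coordinates.}
The limit of \eqref{eq:phi} is $\partial_j\bar\Phi=A\,\partial_j\bar\Psi+(1-\bar\Psi)\theta_j\cos^2A$. On almost every line parallel to axis $j$, the Sobolev functions $a$ and $\bar\Phi$ are locally absolutely continuous. So is $A=(1+e^a)\bar\Phi$, and
\begin{equation}\label{eq:ode}
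\partial_jA=e^a\theta_j\cos^2A .
\end{equation}
The coefficient $e^a\theta_j$ is locally bounded on such a line. By Gr\"onwall's inequality, $\cos A$ vanishes either everywhere or nowhere on it. By \eqref{eq:law}, $\cos A\neq0$ almost everywhere. So $h=\tan A$ is locally absolutely continuous on almost every line, with $\partial_jh=e^a\theta_j$. Finally $m\to h$, and \eqref{eq:law} shows that $(h_i(S))_{i\in I}$ is standard normal. \qed

\section{Proofs for Section~\ref{sec:curvature}}\label{app:curvature}

In this appendix $k$ is an ordinary index.

\subsection{Proof of Lemma~\ref{lem:adapted}}

Write $\theta=O\theta^0$, where $\theta^0$ is a smooth orthonormal coframe with connection matrix $\omega^0$ and curvature matrix $\Omega^0$. The orthogonal matrix $O$ has entries in $H^1_\loc$. The antisymmetric matrix of one-forms $\omega=O\omega^0O^\top-dO\,O^\top$ lies in $L^2_\loc$, and
\[
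d\theta=-\omega\wedge\theta,\qquad d\omega+\omega\wedge\omega=O\Omega^0O^\top=:\Omega
\]
in distributions. The usual computation applies, because it needs only the product rule for bounded $H^1$ functions and the identity $d(dO\,O^\top)=-dO\wedge dO^\top$. Both follow by mollification. In particular $d\omega\in L^1_\loc$.

At each point, the first equation has a unique antisymmetric solution. With $(\xi_i)$ the dual frame, that solution is
\[
\omega_{ij}=\alpha_j(\xi_i)\theta_j-\alpha_i(\xi_j)\theta_i .
\]
Fix $i\ne j$ and put $\psi=\theta_i\wedge\theta_j$. Then $\omega_{ij}\wedge\psi=0$. Also $\omega_{ij}\wedge d\psi=0$, since $d\psi=-(\alpha_i+\alpha_j)\wedge\psi$.

The product rule holds for $\omega_{ij}\wedge\psi$: mollifications of $\psi$ converge in $H^1_\loc$ and locally boundedly almost everywhere, while $\omega\in L^2_\loc$ and $d\omega\in L^1_\loc$. Hence $d\omega_{ij}\wedge\psi=0$. Modulo $\theta_i$ and $\theta_j$, both $\omega_{il}$ and $\omega_{lj}$ are multiples of $\theta_l$, so $\omega_{il}\wedge\omega_{lj}\wedge\psi=0$ for every $l$. Therefore $\Omega_{ij}\wedge\theta_i\wedge\theta_j=0$ almost everywhere, which is the claim. \qed

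\subsection{Proof of Theorem~\ref{thm:generic}(a)}

The orthogonal complement of $\cW$ among curvature tensors is the space $\cU$ of tensors whose components vanish whenever an index repeats. For $O\in O(d)$, the rotated space $O\cW$ consists of the tensors to which the columns of $O$ are adapted. Taking complements gives
\[
\mathrm{codim}_\cW(\cW\cap O\cW)=\dim\cU-\dim(\cU\cap O\cU)=:c(O).
\]
After permuting rows and columns, $O$ splits into indecomposable square blocks of sizes $n_1,n_2,\dots$. Put $t=\sum_j(n_j-1)\le d-1$. Signed permutations are the case $t=0$. The matrices with given block sizes form a semialgebraic set of dimension at most $\sum_j\binom{n_j}2\le t(t+1)/2$. We will prove
\begin{equation}\label{eq:codim}
c(O)>t(t+1)/2\qquad\text{for }t\ge1 .
\end{equation}
Given \eqref{eq:codim}, the pairs $(O,R)$ with $t\ge1$ and $R\in\cW\cap O\cW$ form a semialgebraic set of dimension less than $\dim\cW$. Projection does not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure \citep[Section~2.8]{bcr}. So the projection to $\cW$ lies in the zero set of a nonzero polynomial $\mathcal P$. This proves (a), since a nonzero analytic function vanishes only on a null set.

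\emph{Reduction to a rank.}
For $T\in\cU$ and a symmetric matrix $A$ with zero diagonal, put $(TA)_{jl}=\sum_{i,k}T_{ijkl}A_{ik}$. For a space $\cA$ of such matrices, let $\mathrm{rk}(\cA)$ be the rank of the linear map $T\mapsto T|_\cA$ on $\cU$.

Take $\cA$ to be the span of the off-diagonal parts of $vv^\top$, where $v$ runs over the columns of $O$. Every $T\in\cU\cap O\cU$ has $T(v,\cdot,v,\cdot)=0$ for these $v$, and so annihilates $\cA$. Thus $c(O)\ge\mathrm{rk}(\cA)$. The matrix $O\,\diag(x)\,O^\top$ is diagonal exactly when $x$ is constant on each block, so $\dim\cA=t$.

\emph{Reduction to a graph.}
For a positive diagonal matrix $\Lambda$, the map $T_{ijkl}\mapsto\Lambda_i\Lambda_j\Lambda_k\Lambda_lT_{ijkl}$ is an automorphism of $\cU$. Therefore $\mathrm{rk}(\Lambda\cA\Lambda)=\mathrm{rk}(\cA)$. Take $\Lambda_i=u^{2^i}$ and let $u\to\infty$. Distinct pairs $\{i,k\}$ receive distinct powers of $u$. Using an echelon basis, we see that $\Lambda\cA\Lambda$ converges to the span $\cA_\Gamma$ of the matrices $e_ie_k^\top+e_ke_i^\top$, where $\{i,k\}$ runs over the edges of a graph $\Gamma$ with $t$ edges. Rank cannot increase in a limit, so $c(O)\ge\mathrm{rk}(\cA_\Gamma)$.

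The space $\cU$ is a direct sum of planes, one for each set $Q$ of four indices, and the map $T\mapsto T|_{\cA_\Gamma}$ splits accordingly. For $Q=\{1,2,3,4\}$, the plane is $x+y+z=0$ with $(x,y,z)=(T_{1234},T_{1342},T_{1423})$. The edges $13$ and $24$ give the functional $x-z$. The edges $12$ and $34$ give $z-y$, and the edges $14$ and $23$ give $y-x$. Any two of these three functionals are independent on the plane. Hence
\[
\mathrm{rk}(\cA_\Gamma)=\sum_Q\nu_Q,\qquad
\nu_Q=\begin{cases}0&\text{if $Q$ contains no edge},\\2&\text{if $Q$ contains two adjacent edges},\\1&\text{otherwise}.\end{cases}
\]

\emph{Counting.}
Let $e_Q$ be the number of edges in $Q$, so that $\sum_Qe_Q=t\binom{d-2}2$. Always $\nu_Q\ge e_Q/3$, and $\nu_Q\ge e_Q/2$ when $e_Q\le4$.
\begin{itemize}
\item If $d\ge8$, then $\sum\nu_Q\ge t(d-2)(d-3)/6>td/2\ge t(t+1)/2$.
\item If $d=7$, then $t\le6$. At most one $Q$ has $e_Q\ge5$, since two would need seven edges. So $\sum\nu_Q\ge5t-1>t(t+1)/2$.
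\item If $d=6$ and $t\le4$, then $\sum\nu_Q\ge3t>t(t+1)/2$.
\item If $d=6$ and $t=5$, we need $\sum(\nu_Q-e_Q/2)>0$. Suppose one $Q$ contains all five edges. It contributes $-\frac12$, five other sets have $e_Q=1$ and contribute $\frac12$ each, and no other term is negative. Suppose instead that all $e_Q\le4$, so no term is negative. The graph has two adjacent edges, and three sets $Q$ contain both. If all three had $e_Q=4$, the graph would have at least six edges. So one of them contributes a positive term.
\end{itemize}
This proves \eqref{eq:codim}. \qed

\subsection{Proof of Theorem~\ref{thm:generic}(b)}

Fix $s$ and put $G'=G+\diag K$. The components $R_{ijik}$ (with $j<k$, both different from $i$) and $R_{ijij}$ (with $i<j$) are coordinates on $\cW$. When the value and first derivatives of $G'$ at $s$ are held fixed, these components are nonconstant affine functions of $\partial_j\partial_kG'_{ii}$ and of $\partial_j^2G'_{ii}+\partial_i^2G'_{jj}$, respectively.

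Products of two of the functions $x\mapsto\sin(x_j-s_j)$ vanish to second order at $s$ and span all Hessians there. So the smooth map $K\mapsto R(s)$ is a submersion from $\mathcal T^d$ to $\cW$, and $\mathcal P(R(s))\ne0$ for almost every $K$. By Fubini's theorem, almost every $K$ gives a rigid metric.

Every smooth metric on a compact manifold is induced by a smooth embedding in some Euclidean space \citep{nash}. Applied to the torus, this gives a periodic $\varphi$ with $D\varphi^\top D\varphi=\diag K$. The map $(f,\varphi)$ is regular and induces $G'$. Finally, in polar coordinates some ray of $\mathcal T^d$ consists of rigid choices up to a null set. For $K$ on that ray, $(f,\eta\varphi)$ is rigid for almost every $\eta>0$. \qed

\section{Proofs for Theorem~\ref{thm:recovery} and its companions}\label{app:recovery}

In both parts, Theorem~\ref{thm:regularity}(a) gives $\Delta=O(\sigma^2)$. There are finitely many signed selections, so it suffices to show that every subsequence has a further subsequence on which one fixed $\Pi$ works. Take the subsequence of Theorem~\ref{thm:regularity}(b).

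We show below that $h$ is a signed permutation of $s$. This defines $\Pi$ and gives the limit of the means. If $h_i=\pm s_j$, then $e^{a_i}=|dh_i|_G=1/H_j$, which gives the limit of the variances. It follows that $\Pi Z-S\to0$ in probability. By the first part of \eqref{eq:tv}, $g(Z)-f(\Pi Z)\to0$ in probability. By the second part, $Z$ may be replaced by $W$.

\subsection{(a): curved data}

By Lemma~\ref{lem:adapted} and rigidity, the matrix $(\theta_{ij}/H_j)$ is a signed permutation almost everywhere. It lies in $H^1_\loc$, so it is constant. Each $h_i$ therefore has zero derivative along all axes but one, and a derivative of constant strict sign along that axis $j$. So $h_i$ agrees almost everywhere with a strictly monotone function of $s_j$. A strictly monotone function that preserves $\gamma_1$ is $\pm s_j$. \qed

\subsection{(b): flat data}

Here we need the exact second-order term of the loss. With $G$ constant, the curve $u\mapsto f(b+uG^{-1/2}w)$ has constant speed. Writing $x(u)$ for this curve, we have $x'\cdot x''=0$ and $x'\cdot x'''=-|x''|^2$. Therefore
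\begin{equation}\label{eq:flat}
|F_b(w)|^2=|w|^2-\tfrac{\sigma^2}{12}|B_b(w)|^2+O\bigl(\sigma^3(1+|w|)^8\bigr).
\end{equation}
Put $M_b=\E B_b(W)$ and $\omega(b)=\frac18|M_b|^2+\frac1{24}\E|B_b(W)|^2$. The function $\omega$ is nonnegative, bounded and Lipschitz.

\emph{A competitor.}
Write $S=\hat S+\sigma G^{-1/2}W$, where $\hat S=(I_d-\sigma^2G^{-1})^{1/2}(Z_1,\dots,Z_d)$ and $Z\sim\gamma_k$ is independent of $W$. As encoder, use the conditional law of $Z$ given $S$. It is a diagonal Gaussian, and its rate is $\log J-d\log\sigma$. As decoder, use $f(\hat S)+\frac{\sigma^2}2M_{\hat S}$. By \eqref{eq:flat} and $\E F_b(W)=\frac\sigma2M_b+O(\sigma^2)$, the distortion is
\[
\tfrac12\E\bigl|F_{\hat S}(W)-\tfrac\sigma2M_{\hat S}\bigr|^2=\tfrac d2-\sigma^2\E\,\omega(S)+O(\sigma^3).
\]
The VAEs of the theorem thus have $\Delta\le-\sigma^2\E\,\omega(S)+o(\sigma^2)$.

\emph{A sharper mass bound.}
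We claim that $\kappa(x)\le1+\sigma^2\omega(b(x))+C\sigma^3$. For a large constant $C'$, Lemma~\ref{lem:mass} gives $\kappa\le1$ whenever $|\nu|\ge C'\sigma$. If $|\nu|<C'\sigma$, expand \eqref{eq:kappa} on $|w|\le\sigma^{-1/4}$, using \eqref{eq:flat} and the constancy of $J$:
\[
\kappa(x)=1+\tfrac{\sigma^2}{24}\E|B_b(W)|^2+\tfrac\sigma2\nu\cdot M_b-\tfrac12|\nu|^2+O(\sigma^3).
\]
The two terms in $\nu$ sum to at most $\sigma^2|M_b|^2/8$, which proves the claim.

\emph{Conclusion.}
For the VAEs of the theorem, $|f(b(g(Z)))-X|\le2|g(Z)-X|$. So \eqref{eq:tv} gives $\E\,\omega(b(g(W)))\to\E\,\omega(S)$. The first inequality of \eqref{eq:hel} now yields $\E\,\Hel(S)^2=o(\sigma^2)$. Together with \eqref{eq:normal}, this shows that the function $\delta$ defined with $\varepsilon=\sigma^2$ has $L^1$ norm $o(\sigma)$ on each ball.

For $\Psi_i$ and $\Theta_{ij}$, the proof of \eqref{eq:increment} works with this smaller $\delta$. Their difference quotients therefore tend to zero in $L^1_\loc$, so $a_i$ and $\theta_i$ are constant. Thus $h$ is affine. Since $h(S)$ is standard normal, $h(s)=Os$ with $O$ orthogonal. The forms $dh_i$ are $G$-orthogonal, so $OG^{-1}O^\top$ is diagonal. The $H_j$ are distinct, so $O$ is a signed permutation. \qed

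\subsection{Proof of Corollary~\ref{cor:codebook}}

Choose $P_n$ with $\Pi_n'P_n=\Pi_n$. By \eqref{eq:tv}, the law of $P_nZ$ tends to $\gamma_k$ in total variation. So $g_n'(P_nZ)-f(\Pi_nZ)\to0$ in probability. Since $\Pi_nZ-S\to0$, this proves (i).

For (ii), $f(\Pi_nW)$ has the law of $X$, so continuity of $c$ gives $c(g_n(W))=c(f(\Pi_nW))$ with probability tending to one. This is the claim under the prior, and \eqref{eq:tv} transfers it to encoded data. \qed

\subsection{Proof of Proposition~\ref{prop:cut}}

We may take $k=d$ and encode any further units by the prior. The map $\phi(z)=(\mathrm{sign}(z_2)z_1,z_2,\dots,z_d)$, with $\mathrm{sign}(0)=1$, is a norm-preserving involution. Let $\Lambda=C\sqrt{\log(1/\sigma)}$. Obtain $s'$ from $s$ by replacing $s_2$ with $\mathrm{sign}(s_2)\max\{|s_2|,\Lambda\sigma\}$. Use the decoder $f\circ\phi$ and the encoder $\mathcal N(\phi(s'),\sigma^2G(s)^{-1})$.

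For $C$ large, $Z_2$ and $s_2$ differ in sign with probability at most $\sigma^8$. By Cauchy--Schwarz, this event contributes $O(\sigma^2)$ to the distortion. Off this event, $\phi(Z)=s'+\sigma G(s)^{-1/2}W$ with $W$ standard normal.

When $s'=s$, the remaining loss is thus at most that of the VAE built for Theorem~\ref{thm:regularity}(a). The case $s'\ne s$ has probability $O(\Lambda\sigma)$ and adds $O(\Lambda^2)$ to the loss. Hence $\Delta=O(\sigma\Lambda^3)$, and the floor in Theorem~\ref{thm:regularity}(a) gives the stated bound. The first unit tends to $\mathrm{sign}(S_2)S_1$ by construction. \qed

\section{Proof of Theorem~\ref{thm:dependent}}\label{app:dependent}

The argument of Appendix~\ref{app:regularity} changes in three places. Constants may now also depend on $p_0$.

\emph{The budget.}
In the definition of $r$, replace $\gamma_d$ by $p_0$ and $\gamma_k$ by the learned prior. Define $\Delta=\E\log(q/r)$, which equals
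\[
L_\sigma+\E\log p_0(S)-\E\log J(S)+\tfrac d2\log(2\pi\sigma^2).
\]
The bounds $\E\,\Hel^2\le\Delta+C\sigma^2$ and \eqref{eq:normal} hold as before. The VAE with prior $p_0$, decoder $f$ and encoder $\mathcal N(s,\sigma^2G(s)^{-1})$ has $\Delta=O(\sigma^2)$, because the bounded Hessian gives $\E\log p_0(Z)=\E\log p_0(S)+O(\sigma^2)$. So $V_n$ has deficit $O(\sigma^2)$.

\emph{Local rigidity.}
Steps 1 and 2 of Lemma~\ref{lem:local} remain valid, except for \eqref{eq:B}. We replace Step 3 as follows. Put $|v|=\max_i|v_i|$. The $v_i$ are bounded, so all $|t\cdot v_i|\le\frac14$ on a fixed small ball of $t$. By Markov's inequality and \eqref{eq:cumulant}, $\cK=O(\delta)$ on at least half of this ball.

First, $|v|$ is as small as we like when $\delta_0$ is small. Indeed, take any sequence of instances with $\delta\to0$ and convergent coefficients. The limit of $\cK$ is analytic and vanishes on a set of positive measure, so it is zero. Its quartic part is $2\sum_i[(t\cdot u_i)^2(t\cdot v_i)^2+(t\cdot v_i)^4]$, which forces $v=0$ in the limit.

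Next, expand
\[
\cK(t)=t\cdot\Bigl(u_0+\sum_iv_i\Bigr)+\tfrac12\Bigl[\sum_i(t\cdot u_i)^2-|t|^2\Bigr]+\sum_i(t\cdot u_i)^2(t\cdot v_i)+O(|v|^2),
\]
with sums over $1\le i\le d$. By the coefficient bound, the quadratic and cubic parts have coefficients $O(\delta+|v|^2)$. The quadratic part shows that $u_1,\dots,u_d$ are nearly orthonormal. In the coordinates $x_i=t\cdot u_i$, the cubic part is $\sum_{i,j}c_{ij}x_i^2x_j$, where $v_i=\sum_jc_{ij}u_j$. These monomials are distinct, so $|v|\le C(\delta+|v|^2)$. Hence $|v|=O(\delta)$ and \eqref{eq:tight} holds. Parts (ii) and (iii) of Lemma~\ref{lem:local} follow as before.

\emph{The limit.}
An affine change of one unit preserves the loss when the prior and decoder are transported with it. Normalize each unit so that $\tau_i(S)/\sigma$ has median $1$ and $m_i(S)$ has median $0$. Run Appendix~\ref{app:limit} with $I=\{1,\dots,d\}$, omitting the functions $\chi_i$. Step 1, the identity $\sum_i\theta_i\otimes\theta_i=G$, and the limits of \eqref{eq:curl} and \eqref{eq:psi} are unchanged.

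In Step 4, the median of $\tau_i/\sigma$ excludes both $\bar\Psi=0$ and $\bar\Psi=1$. Thus $\tau_i/\sigma\to e^{a_i}$, so $\tau_i\to0$, and \eqref{eq:ode} holds for $A=\lim\arctan m_i$.

As in Appendix~\ref{app:recovery}, rigidity gives $\theta_{\pi(j)}=\pm H_j\,ds_j$ with constant signs and a constant permutation $\pi$. By \eqref{eq:ode}, the function $A$ of unit $\pi(j)$ depends only on $s_j$. It is either identically $\pm\pi/2$, or continuous and strictly monotone with values in $(-\pi/2,\pi/2)$. The median of $m_{\pi(j)}$ excludes the first option. Take $h_j=\tan A$. \qed

\end{document}
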